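# A SHORT CONVERGENCE PROOF FOR THE SEQUENTIAL UPPER APPROXIMATION METHOD IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadil, Ghazi and Roubi proved that the cluster points of their sequential upper approximation method for constrained multiobjective problems satisfy KKT-type conditions in directional derivatives. Their theorem assumes directionally differentiable data and continuous upper approximations that agree with the data to first order and satisfy a minimax identity. We give a short, self-contained proof under the same hypotheses. It passes to the limit in one inequality between two iterates, and it uses the minimax identity once, at the cluster point. We also show that the identity can be omitted when the directional derivatives at that point are convex in the direction, but not in general.

**Keywords.** Directional derivatives; Fritz John conditions; Multiobjective minimization; Successive upper approximation methods.

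**2020 Mathematics Subject Classification.** 90C29, 65K05.

## 1. Introduction

In multiobjective programming (MOP), several criteria are minimized over one feasible set, and the aim is a point at which they cannot all be improved [8]. When the data are nonconvex, an algorithm is usually asked only to approach points that satisfy first-order necessary conditions.

One way to compute such points is to minimize a sequence of upper approximations, as Marks and Wright [7] did for scalar programs. Razaviyayn et al. [10, Theorem 1] give a very short convergence proof for one objective and a fixed convex feasible set. If the constraints are approximated too, a test point may be feasible for the limiting subproblem and infeasible for those actually solved. Lu [6, Theorem 3.4] overcomes this for a class of convex subproblems by means of Slater's condition and Robinson's error bound. Boufi et al. [1] treat generalized fractional programs. For vector objectives, Chen et al. [2] study unconstrained problems with strongly convex surrogates, and Tuyen et al. [12] study a proximal method on a fixed feasible set.

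Fadil et al. [3] allow several objectives, nonsmooth data and approximated constraints. Their main result [3, Theorem 5.2] provides multipliers at every cluster point when the approximations are continuous, are exact to first order and satisfy a minimax identity. Their proof is the only one we know at this level of generality. It shows that the optimal values of the subproblems tend to zero, constructs multipliers for every subproblem, and extracts a convergent subsequence of these multipliers.

We prove the same theorem without any of these three steps. We compare two iterates near the cluster point, following [10], and bound the change in one objective by the maximum of all the approximating functions, constraints included. This bound holds at every test point, whether or not it is feasible for the subproblem. The movement of the feasible sets therefore needs no analysis, and multipliers are needed only in the limit.

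Our contribution is this shorter route; its ingredients are known. Taking a maximum over objectives and constraints is the improvement function technique, which originates in the method of centers [5]; see [11] for a recent use. The principle that a locally uniform decrease excludes a cluster point is classical [9]. The distinction between feasible and infeasible test points, and the differentiation of a nonnegative Lagrangian, also occur in [3].

Section 2 describes the problem and its approximations. Section 3 derives the optimality conditions from a single inequality. Section 4 proves that inequality at cluster points and then discusses the role of the minimax identity. The complete proof consists of Lemma 3.1 and Theorem 4.1 and quotes no result from the literature.

## 2. Upper Approximation for MOP

We work in the setting of [3]. Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and put $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$. Given $f_i,h_j:\mathbb R^n\to\mathbb R$ for $i\in I$ and $j\in J$, the problem is

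$$\inf_{x\in X}\,(f_1(x),\dots,f_m(x)),\qquad X=\{x\in C\mid h(x)\le0\},\qquad h=\max_{j\in J}h_j. \tag{P}$$

Throughout, each $f_i$ and $h_j$ is directionally differentiable. For a function $\varphi$, this means that the limits

$$\varphi'(y;d)=\lim_{t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t}$$

exist in $\mathbb R$. The approximating functions $\mathscr U_i,\mathscr H_j:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy, for all $x,y\in C$, $i\in I$ and $j\in J$,

- (A1) $\mathscr U_i(y,y)=0$;
- (A2) $\mathscr U_i(x,y)\ge f_i(x)-f_i(y)$;
- (A3) $\mathscr U_i(\cdot,y)'(y;x-y)=f_i'(y;x-y)$;
- (B1) $\mathscr H_j(y,y)=h_j(y)$;
- (B2) $\mathscr H_j(x,y)\ge h_j(x)$;
- (B3) $\mathscr H_j(\cdot,y)'(y;x-y)=h_j'(y;x-y)$.

The subproblem at $y$ is to minimize $\mathscr U(\cdot,y)$ over $X_y$, where

$$\mathscr U(x,y)=\max_{i\in I}\mathscr U_i(x,y),\qquad X_y=\{x\in C\mid \mathscr H_j(x,y)\le0\ \text{ for all } j\in J\}.$$

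The proof uses one auxiliary function,

$$\Phi(x,y)=\max\{\mathscr U_1(x,y),\dots,\mathscr U_m(x,y),\mathscr H_1(x,y),\dots,\mathscr H_p(x,y)\}.$$

## 3. Optimality Conditions for MOP

Let $\Sigma_{m+p}$ be the set of $(\alpha,\beta)\in\mathbb R^m_+\times\mathbb R^p_+$ whose components sum to $1$. The minimax hypothesis [3, Assumption 4.1] reads as follows.

**Assumption 3.1.** For every $\mu\in\mathbb R$ and $y\in C$, the function

$$L(x,\alpha,\beta)=\sum_{i\in I}\alpha_i[\mathscr U_i(x,y)-\mu]+\sum_{j\in J}\beta_j\mathscr H_j(x,y)$$

satisfies

$$\inf_{x\in C}\ \max_{(\alpha,\beta)\in\Sigma_{m+p}}L(x,\alpha,\beta)=\max_{(\alpha,\beta)\in\Sigma_{m+p}}\ \inf_{x\in C}L(x,\alpha,\beta).$$

The maximum on the right is attained, since an infimum of continuous functions is upper semicontinuous and $\Sigma_{m+p}$ is compact.

The next lemma reduces the optimality conditions to the sign of $\Phi$.

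**Lemma 3.1.** *Suppose that (A1)-(A3), (B1)-(B3) and Assumption 3.1 hold, and let $\bar x\in X$ satisfy*

$$\Phi(x,\bar x)\ge0\quad\text{for all }x\in C. \tag{3.1}$$

*Then there is $(\bar\alpha,\bar\beta)\in\Sigma_{m+p}$ such that*

$$\sum_{i\in I}\bar\alpha_if_i'(\bar x;x-\bar x)+\sum_{j\in J}\bar\beta_jh_j'(\bar x;x-\bar x)\ge0\quad\text{for all }x\in C, \tag{3.2}$$

$$\bar\beta_jh_j(\bar x)=0\quad\text{for all }j\in J. \tag{3.3}$$

*Moreover, $\bar\alpha\ne0$ if $h'(\bar x;x-\bar x)<0$ for some $x\in C$.*

*Proof.* Take $\mu=0$ and $y=\bar x$ in Assumption 3.1. Its left side is then $\inf_{x\in C}\Phi(x,\bar x)\ge0$. Hence, for some $(\bar\alpha,\bar\beta)\in\Sigma_{m+p}$, the function $\ell=L(\cdot,\bar\alpha,\bar\beta)$ is nonnegative on $C$. By (A1) and (B1), $\ell(\bar x)=\sum_j\bar\beta_jh_j(\bar x)$ is a sum of nonpositive terms. This gives (3.3) and $\ell(\bar x)=0$. So $\bar x$ minimizes $\ell$ on the convex set $C$, and $\ell'(\bar x;x-\bar x)\ge0$ for all $x\in C$. By (A3) and (B3), this is (3.2).

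Now let $x\in C$ satisfy $h'(\bar x;x-\bar x)<0$. If $\bar\beta_j>0$, then $h_j(\bar x)=0=h(\bar x)$, so $h_j\le h$ gives $h_j'(\bar x;x-\bar x)\le h'(\bar x;x-\bar x)<0$. Thus $\bar\alpha=0$ would make the left side of (3.2) negative. □

## 4. Sequential Upper Bounding Algorithm for MOP

The method of [3] is the following.

**Algorithm 1.**

0. Take $x^0\in X$ and put $k=0$.
1. Let $x^{k+1}$ be a minimizer of $\mathscr U(\cdot,x^k)$ over $X_{x^k}$.
2. Stop if $\mathscr U(x^{k+1},x^k)=0$. Otherwise increase $k$ by one and go to Step 1.

We now prove the main result, which is [3, Theorem 5.2].

**Theorem 4.1.** *Let the $f_i$ and $h_j$ be directionally differentiable. Let the $\mathscr U_i$ and $\mathscr H_j$ be continuous and satisfy (A1)-(A3), (B1)-(B3) and Assumption 3.1. Then every cluster point $\bar x$ of a sequence $\{x^k\}$ generated by Algorithm 1 lies in $X$ and satisfies (3.2) and (3.3) for some $(\bar\alpha,\bar\beta)\in\Sigma_{m+p}$. Moreover, $\bar\alpha\ne0$ if $h'(\bar x;x-\bar x)<0$ for some $x\in C$.*

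*Proof.* By (B2), all iterates lie in $X$. By (B1), $X=\{y\in C\mid\mathscr H_j(y,y)\le0\text{ for all }j\}$. Hence $x^k\in X_{x^k}$, and $\bar x\in X$ by continuity. Now (A2), Step 1 and (A1) give

$$f_1(x^{k+1})-f_1(x^k)\le\mathscr U(x^{k+1},x^k)\le\mathscr U(x^k,x^k)=0. \tag{4.1}$$

Fix $x\in C$. Then

$$\mathscr U(x^{k+1},x^k)\le\Phi(x,x^k). \tag{4.2}$$

Indeed, this follows from Step 1 if $x\in X_{x^k}$. Otherwise the right side is positive, while the left side is nonpositive.

For $l>k$, apply (A2) to the pair $(x^k,x^l)$, and then use (4.1) and (4.2):

$$-\mathscr U_1(x^k,x^l)\ \le\ f_1(x^l)-f_1(x^k)\ \le\ f_1(x^{k+1})-f_1(x^k)\ \le\ \Phi(x,x^k).$$

Let $k<l$ both tend to infinity along a subsequence converging to $\bar x$. By continuity and (A1), the outer terms give $0\le\Phi(x,\bar x)$. This is (3.1), and Lemma 3.1 completes the proof. □

**Remark 4.1.** The proof in [3] rests on Propositions 3.1, 5.1 and 5.2 of that paper. It applies the minimax identity at every iteration, with $y=x^k$ and $\mu=\mathscr U(x^{k+1},x^k)$. The proof above needs the identity only for $y=\bar x$ and $\mu=0$. It also avoids establishing the convergence of the objective values, and it does not use the formula for the derivative of a maximum [3, Lemma 4.1].

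**Remark 4.2.** Lemma 3.1 also yields [3, Theorems 4.1 and 5.1], with no continuity hypothesis.

(1) Let $\bar x\in X$ be a weak Pareto minimum, so that no point of $X$ strictly improves every objective. Then (3.1) holds, because by (A2) and (B2) any $x\in C$ with $\Phi(x,\bar x)<0$ would be such a point.

(2) If Algorithm 1 stops at iteration $k$, then (4.2) is exactly (3.1) with $\bar x=x^k$.

The rest of this section is not needed for Theorem 4.1. Since (3.1) was obtained without Assumption 3.1, that assumption can be replaced by a condition on the data alone. The corresponding observation for weak Pareto minima is [3, Remark 4.2(2)].

**Corollary 4.1.** *Assume the hypotheses of Theorem 4.1 except Assumption 3.1. Let $\bar x$ be a cluster point of $\{x^k\}$, and put $J_0=\{j\in J\mid h_j(\bar x)=0\}$. Suppose that the functions*

$$x\mapsto f_i'(\bar x;x-\bar x)\quad(i\in I),\qquad x\mapsto h_j'(\bar x;x-\bar x)\quad(j\in J_0) \tag{4.3}$$

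*are convex on $C$, as they are for differentiable data. Then the conclusions of Theorem 4.1 hold at $\bar x$.*

*Proof.* As before, $\bar x\in X$ and (3.1) holds. Suppose that all the functions (4.3) are negative at some $x\in C$, and put $x_t=\bar x+t(x-\bar x)$. For small $t>0$, (A1), (A3), (B1) and (B3) give $\mathscr U_i(x_t,\bar x)<0$ for $i\in I$ and $\mathscr H_j(x_t,\bar x)<0$ for $j\in J_0$. The latter inequality also holds for $j\notin J_0$, by continuity. This contradicts (3.1).

By the theorem of Fan, Glicksberg and Hoffman [4], if finitely many real convex functions on a nonempty convex set are never all negative, then some convex combination of them is nonnegative on that set. Applying it to (4.3) and putting $\bar\beta_j=0$ for $j\notin J_0$ gives (3.2) and (3.3). The last paragraph of the proof of Lemma 3.1 applies unchanged. □

The next example shows that Assumption 3.1 cannot simply be deleted from Theorem 4.1.

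**Example 4.1.** Let $C=\mathbb R\times[0,\infty)$ and $\varphi(u)=\min\{u,2u\}$. For $x=(s,t)$ and $y=(\sigma,\tau)$, put

$$f_1(x)=\varphi(t+s),\qquad f_2(x)=\varphi(t-s),\qquad h_1(x)=-t,$$

$$\mathscr U_i(x,y)=f_i(x)-f_i(y),\qquad \mathscr H_1(x,y)=-t+(t-\tau)^2.$$

These functions are continuous and satisfy (A1)-(A3) and (B1)-(B3). Start from $x^0=(0,1)$. If $x^k=(0,t_k)$ with $t_k>0$, then $\mathscr U(x,x^k)=t+|s|-t_k$ on $C$. Hence $x^{k+1}=(0,t_{k+1})$, where $t_{k+1}\in(0,t_k)$ is the smaller root of $(t-t_k)^2=t$. So the algorithm never stops, $\{t_k\}$ converges, and $t_{k+1}=(t_{k+1}-t_k)^2\to0$.

At $\bar x=(0,0)$, inequality (3.2) with $x=(\pm1,0)$ requires $\bar\alpha_1\ge2\bar\alpha_2$ and $\bar\alpha_2\ge2\bar\alpha_1$. Thus $\bar\alpha=0$ and $\bar\beta_1=1$, and then (3.2) fails at $x=(0,1)$.

Each approximating function here is quasiconvex in $x$. Quasiconvexity of the individual functions, mentioned in [3, Remark 4.1], is therefore not enough to ensure Assumption 3.1.

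## 5. Conclusion

We have proved the convergence theorem of [3], under its original hypotheses, from one inequality between two iterates and one application of the minimax identity. The limit argument shows that no point of $C$ makes all the approximating functions built at a cluster point negative. The identity serves only to convert this fact into multipliers, and it is unnecessary when the directional derivatives at that point are convex in the direction.
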